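\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.15in]{geometry}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{A Unique Solution of the Maximum Principle with Default Need Not Be Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether uniqueness of the solution can replace concavity in the sufficient maximum principle with default. The intensity is bounded, and positive before default. For a two-dimensional state the answer is no. We construct a problem with control in the drift only, quadratic control cost, and random coefficients that are smooth in the state. From each initial state in the open unit disc, the maximum principle has exactly one solution, and this solution misses the value by at least a prescribed amount. From all other initial states it has no solution. For a scalar state the answer is yes, if the coefficients are $C^1$ with bounded derivatives, the control ranges over a compact interval and enters the dynamics only through an affine drift, and the running reward is concave in the control.
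\end{abstract}

\paragraph{Keywords:} Stochastic maximum principle, Default, Forward-backward systems, Counterexample.

\section{Introduction}

In this paper we examine how far the maximum principles with default of Bachir Cherif, Agram and Dahl \cite{BAD} can be taken without concavity in the state. Call a control an \emph{extremal} if it maximises the Hamiltonian along its own state and adjoint processes. The sufficient principle of \cite{BAD} shows that extremals are optimal when the Hamiltonian and the terminal reward are concave. Without concavity, one is left with their equivalence principle, which produces candidates. If there is only one candidate, it is natural to take it for the optimum. The consumption example of \cite{BAD} proceeds in this way, and there the answer can also be checked directly.

We show that this inference can fail for a system in $\R^2$ of the form
\[
dX_t=u_t\,dt+\gamma(t,X_{t^-})\,dH_t,\qquad
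J(u)=E\Big[\int_0^T\big(h_0(t,X_t)-\tfrac12|u_t|^2\big)dt+g(X_T)\Big].
\]
Here $H$ is the indicator process of any default time whose intensity is bounded, and positive before default. The rewards $h_0,g$ are random, and $\gamma,h_0,g$ have bounded $x$-derivatives of every positive order. For $|X_0|<1$ there is exactly one extremal. It is a strict local maximum in the supremum norm, and its performance falls short of the value by at least any amount fixed in advance. For $|X_0|\geq1$ there is no extremal (Theorem \ref{thm: main}). We also give a planar problem with concave $J$ which loses all its extremals, from every initial state, under random perturbations that are arbitrarily small in $C^k$ (Theorem \ref{thm: margin}). Two dimensions are needed. In the scalar setting of \cite{BAD}, with bounded intensity and a compact control interval, a unique extremal is optimal if the control enters the dynamics only through an affine drift and the running reward is concave in the control (Theorem \ref{thm: scalar}).

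The closest example known to us is due to Coron et al.\ \cite[Example 3.2]{CDZ}. They give a deterministic problem with one Pontryagin candidate and no optimal control. A deterministic example has to violate the hypotheses of the classical existence theorems of Tonelli and Filippov. In contrast, our dynamics are affine in the control, the Hamiltonian is strongly concave in the control, and $-J$ is coercive. The obstruction is that controls must be adapted.

Several other works treat related questions:\\
Cardaliaguet and Souganidis \cite{CS} consider default-free problems with random coefficients. Under a structure condition on the Hamiltonian, they obtain optimal trajectories from almost every initial state. Our default-free building block is exceptional at just one initial state. The default jump sends a whole region to that state, and so the failure extends to every initial state.\\
Cox and Robinson \cite{CR} find a planar equation with no strong solution in a problem of volatility control. The value of their problem is nevertheless attained by a strong control. In our problem the control acts on the drift, and even the necessary conditions can be unsolvable.\\
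Unsolvable linear forward-backward systems are classical, see Ma and Yong \cite{MY}, but their data are unbounded. Delarue \cite{Del} proves solvability for deterministic Lipschitz coefficients with non-degenerate noise, under growth conditions. Our building block is a Hamiltonian system whose driver and terminal function are bounded and smooth, and whose driver is random.

The idea of an obstruction located at time $0+$ goes back to Tsirelson \cite{Ts}. The separation of nearby particles by a finely oscillating random field is modelled on the flows of Le Jan and Raimond \cite{LJR}. Our main task is to produce such a flow from the optimality conditions of a smooth control problem.

The paper has the following structure:
\begin{itemize}
\item Section 2 fixes the setting and the notation.
\item Section 3 proves the scalar result and constructs the unsolvable Hamiltonian system.
\item Section 4 combines this system with a default to obtain the two examples.
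\end{itemize}

\section{Framework}

Fix $T>0$. We work on a complete probability space carrying a one-dimensional Brownian motion $W$ and a random time $\tau>0$. Put $H_t=\one_{\tau\leq t}$, and let $\mathbb{G}=(\mc{G}_t)$ be the usual augmentation of the filtration of $W$ and $H$. As in \cite{BAD}, $W$ is a $\mathbb{G}$-Brownian motion, $P(\tau>T)>0$, and
\[
M_t=H_t-\int_0^t\lambda_s\,ds
\]
is a martingale, where the predictable intensity $\lambda$ is positive for $t\leq\tau$ and zero afterwards. \emph{Throughout the paper, $\lambda$ is bounded.} For example, $\tau$ may be exponential and independent of $W$. For every bounded predictable process $Z$,
\begin{equation}\label{eq: comp}
E[Z_\tau\one_{\tau\leq T}]=E\Big[\int_0^TZ_t\lambda_t\,dt\Big].
\end{equation}

We will use the following special case of the martingale central limit theorem (Ethier and Kurtz \cite[Chapter 7, Theorem 1.4]{EK}).

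\begin{theorem}\label{thm: clt}
Let $a>0$. For a sequence of integers $n\to\infty$, let $(Z^n_j)_{0\leq j\leq n}$ be $\R^d$-valued martingales starting at $0$. Suppose that, uniformly in $j$ and $\omega$, their increments are $o(1)$ and have conditional covariance $n^{-1}(a^2I+o(1))$. Then the linear interpolations of $j/n\mapsto Z^n_j$ converge in law in $C([0,1];\R^d)$ to $a$ times a standard Brownian motion.
\end{theorem}

The following notation is used below.
\begin{itemize}
\item $S^2$ consists of the adapted c\`adl\`ag processes with $E[\sup_t|Y_t|^2]<\infty$.
\item $H^2$ and $H^2(\lambda)$ consist of the predictable processes that are square integrable for $dt\,dP$ and $\lambda_t\,dt\,dP$, respectively.
\item $\D_R$ is the open disc of radius $R$ about the origin of $\R^2$, and $e_1=(1,0)$.
\item $\|\varphi\|_k$ is the largest supremum norm of the $x$-derivatives of $\varphi$ of order $0,\dots,k$. A function of $(\omega,t,x)$ is \emph{regular} if it is smooth in $x$ and each $x$-derivative of positive order is bounded in $(\omega,t,x)$.
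\end{itemize}

\section{Maximum Principles without Concavity}

Let $\mc{V}\subset\R^d$ be closed and convex, and let $\mc{A}$ be the set of $\mc{V}$-valued processes in $H^2$. For $u\in\mc{A}$, the $\R^d$-valued state and the performance to be maximised are
\begin{gather}
dX_t=b(t,X_t,u_t)dt+\sigma(t,X_t)dW_t+\gamma(t,X_{t^-})dM_t;\quad X_0=x_0,\label{eq: state}\\
J(u)=E\Big[\int_0^Th(t,X_t,u_t)dt+g(X_T)\Big].\nonumber
\end{gather}

\begin{assumption}\label{ass}
\begin{enumerate}
\item[$(a)$] The functions $b,\sigma,\gamma,h$ are predictable and $g$ is $\mc{G}_T$-measurable. At each fixed $(x,u)$ they are bounded in $(\omega,t)$.
\item[$(b)$] They are $C^1$ in $(x,u)$ with uniformly bounded first derivatives, except that $\partial h/\partial u$ need only be bounded by $C(1+|u|)$.
\item[$(c)$] The drift $b$ is affine in $u$, and $h$ is concave in $u$.
\end{enumerate}
\end{assumption}

The Hamiltonian and the adjoint equation are those of \cite{BAD}:
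\begin{gather}
\mc{H}(t,x,u,p,q,w)=h+b\cdot p+\sigma\cdot q+\lambda_t\gamma\cdot w,\nonumber\\
dp_t=-\frac{\partial\mc{H}_t}{\partial x}dt+q_tdW_t+w_tdM_t;\quad p_T=\nabla g(X_T).\label{eq: adjoint}
\end{gather}
The driver is Lipschitz, so \eqref{eq: adjoint} has a unique solution in $S^2\times H^2\times H^2(\lambda)$, and $p$ is bounded by a constant independent of $u$ and $x_0$. This follows from the contraction argument and the a priori estimate in Dumitrescu et al.\ \cite{DGQS}, which work in any dimension. Since $\lambda$ and the derivatives are bounded, Gronwall's lemma gives the derivative process, and the computation behind the equivalence principle of \cite{BAD} yields
\begin{equation}\label{eq: gradient}
\frac{d}{dy}J(u+y(u'-u))\Big|_{y=0^+}=E\Big[\int_0^T\frac{\partial\mc{H}_t}{\partial u}\cdot(u'_t-u_t)\,dt\Big],\qquad u,u'\in\mc{A}.
\end{equation}

\begin{definition}
A control $u\in\mc{A}$ is an \emph{extremal} if $u_t$ maximises $\mc{H}(t,X_t,\cdot,p_t,q_t,w_t)$ over $\mc{V}$, $dt\times P$-a.e.
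\end{definition}

By \eqref{eq: gradient} and Assumption \ref{ass}$(c)$, optimal controls are extremals. When $\mc{V}=\R^d$, the extremals are exactly the critical points of $J$.

\subsection{Sufficient Maximum Principle in Dimension One}

We begin with the case in which uniqueness does replace concavity.

\begin{theorem}\label{thm: scalar}
Let $d=1$, let $\mc{V}$ be a compact interval, and let Assumption \ref{ass} hold. Then, for every $x_0$, some extremal is optimal. In particular, a unique extremal is optimal.
\end{theorem}

The proof passes from two trajectories to their maximum and minimum. This device is familiar from submodular control, see Dianetti et al.\ \cite{DFFN}. The default jump may reverse the order, so we use it separately before and after $\tau$.

\medskip
\dproof
It suffices to find an optimal control. Let $X^\circ$ be the state stopped just before default, that is,
\begin{equation}\label{eq: predefault}
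dX^\circ_t=\one_{t\leq\tau}\big[(b(t,X^\circ_t,u_t)-\lambda_t\gamma(t,X^\circ_t))dt+\sigma(t,X^\circ_t)dW_t\big];\quad X^\circ_0=x_0.
\end{equation}
For two controls $u,u'$, put $Z=X'^\circ-X^\circ$ and $\iota=\one_{Z>0}$. Since $d\langle Z\rangle_t\leq CZ_t^2dt$, the local time of $Z$ at zero vanishes \cite[Chapter IX, Lemma 3.3]{RY}, and $dZ^+=\iota\,dZ$. Moreover, $\iota$ is constant after $\tau$. Hence the controls $\iota u'+(1-\iota)u$ and $\iota u+(1-\iota)u'$ have the states $\iota X'+(1-\iota)X$ and $\iota X+(1-\iota)X'$. Their performances add up to $J(u)+J(u')$. The first of them therefore has stopped state $X^\circ\vee X'^\circ$, and its deficit $\sup J-J$ is at most the sum of the deficits of $u$ and $u'$.

Take controls with deficits at most $2^{-j}$ and stopped states $X^{\circ,j}$. Then $\max_{n\leq j\leq m}X^{\circ,j}$ is the stopped state of a control with deficit at most $2^{1-n}$. All stopped states lie in a bounded subset of $S^2$. Let $m\to\infty$ and then $n\to\infty$; both limits are monotone. A diagonal choice gives a maximising sequence $u^n$ whose stopped states converge in $L^2(dt\times P)$ and, at time $T$, in $L^2(P)$. Along a subsequence, $u^n$ converges weakly to some $\bar u\in\mc{A}$, with state $\bar X$.

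As $b$ is affine in $u$ and the coefficients are Lipschitz in $x$, we can pass to the weak limit in \eqref{eq: predefault}. Thus the limit of the stopped states is $\bar X^\circ$, and $X^n_{\tau\wedge T}\to\bar X_{\tau\wedge T}$ in $L^2$. By concavity in $u$,
\[
\limsup_nE\Big[\int_0^{\tau\wedge T}h(t,X^n_t,u^n_t)dt\Big]\leq E\Big[\int_0^{\tau\wedge T}h(t,\bar X_t,\bar u_t)dt\Big].
\]
The remaining reward is Lipschitz in the state at $\tau\wedge T$, uniformly in the control. So $\bar u\one_{t\leq\tau}+u^n\one_{t>\tau}$ is again a maximising sequence.

Now repeat the argument among controls equal to $\bar u$ on $[0,\tau]$, with $X$ in place of $X^\circ$. This is possible because the difference of two such states is continuous. We obtain a maximising sequence whose states converge in $L^2(dt\times P)$ and at $T$. Passing to the limit in \eqref{eq: state} and using concavity as above, we see that any weak limit of this sequence is optimal.
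\fproof

\subsection{An Unsolvable Hamiltonian System in Dimension Two}

There is no default in this subsection. Let $B$ be a one-dimensional Brownian motion for a filtration $(\mc{F}_t)_{t\in[0,1]}$ satisfying the usual conditions, and assume that, up to null sets,
\begin{equation}\label{eq: generated}
\mc{F}_1=\mc{F}_0\vee\sigma(B_t,\ t\leq1).
\end{equation}
For a bounded $\mc{F}_0$-measurable $x$ with values in $\R^2$, we consider the system
\begin{equation}\label{eq: system}
X_t=x+\int_0^tp_s\,ds,\qquad p_t=E\Big[\nabla G(X_1)+\int_t^1\nabla f(s,X_s)ds\,\Big|\,\mc{F}_t\Big].
\end{equation}

\begin{theorem}\label{thm: block}
There are a regular radial function $G:\R^2\to\R$ with $0\leq\nabla^2G\leq I$, a Lipschitz function $v\in C^1(\R^2)$, and a smooth curve $\zeta:[0,1]\to\R^2$ vanishing exactly at $0$, with $v\circ\zeta$ smooth, such that the following holds. For all $k\in\mathbb{N}$ and $\varepsilon>0$ there are random fields $f,V$, given by predictable functionals of $B$, such that $f$ is regular, $\|f(t,\cdot)\|_k\leq\varepsilon$, and:
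\begin{enumerate}
\item[$(i)$] If $P(x=0)>0$, then \eqref{eq: system} has no solution.
\item[$(ii)$] If $P(x=0)=0$, then \eqref{eq: system} has exactly one solution. It satisfies $p_0=\nabla v(x)$, and $X$ is the unique solution of $\dot X_t=\nabla V(t,X_t)$, $X_0=x$.
\item[$(iii)$] For every predictable square integrable $u$, with $X_t=x+\int_0^tu_sds$,
\begin{multline*}
E\Big[G(X_1)+\int_0^1\big(f(t,X_t)-\tfrac12|u_t|^2\big)dt\,\Big|\,\mc{F}_0\Big]\\
=v(x)-\tfrac12E\Big[\int_0^1|u_t-\nabla V(t,X_t)|^2dt\,\Big|\,\mc{F}_0\Big].
\end{multline*}
\end{enumerate}
\end{theorem}

Let us explain the idea. Near the origin, the value function $V$ will be a perturbation of $|x|^2/(2t)$, whose trajectories keep the slope $y=x/t$ constant. A tiny reward, announced early enough, changes the slope by $\pm\nabla\phi(y)$ with a random sign. Long sequences of such changes make distinct slopes move almost independently. We place infinitely many of these sequences near time $0$. A trajectory from the origin then remains sensitive to arbitrarily early noise, which contradicts \eqref{eq: generated}.

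We need two lemmas. In the first, it is essential that $c(\varepsilon)$ does not depend on $\delta$.

\begin{lemma}\label{lem: mixing}
For each $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)\in(0,1)$ with the following property. Given $0<\delta<R$, there are $\phi_1,\dots,\phi_m\in C_c^\infty(\D_R)$ with $|\nabla^2\phi_i|\leq\frac12$ such that, for independent fair signs $\xi_i$, the random map
\[
\Phi=(\id+\xi_m\nabla\phi_m)\circ\dots\circ(\id+\xi_1\nabla\phi_1)
\]
satisfies
\[
P(|\Phi(y)-\Phi(y')|\leq3cR)\leq\varepsilon,\qquad P(|\Phi(y)-z|\leq3cR)\leq\varepsilon,
\]
whenever $|y|,|y'|\leq R/2$, $|y-y'|\geq\delta$ and $z\in\R^2$.
\end{lemma}

\dproof
By scaling we may take $R=1$. Let $\beta,\beta'$ be independent planar Brownian motions. Choose $a>0$ and then $c$, both depending only on $\varepsilon$, so that
\[
P\Big(\sup_{s\leq1}|a\beta_s|\geq\tfrac14\Big)<\frac\varepsilon8,\qquad\sup_zP(|a\beta_1-z|\leq3c)<\frac\varepsilon4.
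\]
Planar Brownian motion does not hit points. By rotation invariance and the strong Markov property, there is therefore $0<\delta'<\min(\delta,\frac18)$ with
\[
P\Big(\inf_{s\leq1}|z+a\beta_s-a\beta'_s|\leq\delta'\Big)<\frac\varepsilon4\quad\text{for all }|z|\geq\delta.
\]
Put $\mc{O}=\{(y,y')\in\D_{3/4}\times\D_{3/4}:|y-y'|>\delta'\}$. Let $\mc{B}\subset C([0,1];\R^4)$ be the closed set of paths that leave $\mc{O}$, or whose two components end within distance $3c$. For $y,y'$ as in the statement,
\begin{equation}\label{eq: bad}
P\big((y+a\beta,y'+a\beta')\in\mc{B}\big)<\tfrac34\varepsilon.
\end{equation}

Take a radial $\psi\in C_c^\infty(\D_{\delta'/2})$ with $\int\nabla\psi\nabla\psi^\top=I$. For a large integer $n$, a \emph{sweep} is the list, in any fixed order, of the functions
\[
an^{-5/2}\psi(\cdot-z),\qquad z\in n^{-1}\mathbb{Z}^2\cap\D_{7/8}.
\]
Let $\phi_1,\dots,\phi_m$ consist of $n^3$ consecutive sweeps. The conditions on the supports and Hessians hold for large $n$.

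Follow the images of $y$ and $y'$, and record the pair after each sweep. This gives a martingale in $\R^4$. A sweep has $O(n^2)$ steps of size $O(n^{-5/2})$, so each point moves by $O(n^{-1/2})$ during it. Suppose that the pair starts a sweep in $\mc{O}$. The covariance of the increment of each point is $a^2n^{-3}$ times an approximate Riemann sum for $\int\nabla\psi\nabla\psi^\top$, so it equals $a^2n^{-3}(I+O(n^{-1/2}))$. For large $n$ no step moves both points, since the support of $\psi$ has diameter less than $\delta'$. Hence the cross covariance is zero.

After the first recorded exit from $\mc{O}$, replace the increments by independent vectors that are uniform on $\{\pm an^{-3/2}\}^4$. Theorem \ref{thm: clt} applies to the modified chain, along any convergent sequence of starting pairs. If $|\Phi(y)-\Phi(y')|\leq3c$, then the modified path lies in $\mc{B}$. The portmanteau theorem, \eqref{eq: bad} and compactness of the set of starting pairs now give the first inequality, uniformly, for large $n$. The same argument for one point gives the second. There we may restrict $z$ to a compact set, because $\Phi(y)\in\D_1$.
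\fproof

Call a random field $U$ on a compact time interval \emph{elementary} if it is continuous and, on each piece of a finite deterministic partition, is a finite sum of terms $Z_t\varphi(t,x)$. Here $\varphi$ is deterministic, smooth and compactly supported in $x$, and $Z$ is a bounded It\^o process with bounded drift. We write $\partial_tU$ for the drift of $U$ at fixed $x$. By the product rule, along any adapted absolutely continuous path,
\begin{equation}\label{eq: chain}
U(t,X_t)-\int^t(\partial_tU+\nabla U\cdot\dot X_s)(s,X_s)\,ds\quad\text{is a martingale.}
\end{equation}
The same holds for the components of $\nabla U$. Finally, put
\[
\mc{R}U=\partial_tU+\frac xt\cdot\nabla U+\tfrac12|\nabla U|^2.
\]

\begin{lemma}\label{lem: kick}
Let $\phi\in C_c^\infty(\D_R)$ with $|\nabla^2\phi|\leq\frac12$, and let $t_+\in(0,1]$, $k\in\mathbb{N}$, $\varepsilon>0$. There are $t_-\in(0,t_+/2)$, a fair sign $\xi$ and an elementary field $U$ on $[t_-,t_+]$, both depending only on the increments of $B$ in this interval, such that:
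\begin{enumerate}
\item[$(a)$] $U(t,x)=0$ if $t=t_-$, $t=t_+$ or $|x|\geq Rt$;
\item[$(b)$] $|U|\leq\varepsilon$ and $\|\mc{R}U(t,\cdot)\|_k\leq\varepsilon$;
\item[$(c)$] if $\dot X_t=X_t/t+\nabla U(t,X_t)$ and $y_\pm=X_{t_\pm}/t_\pm$, then $|y_+-y_--\xi\nabla\phi(y_-)|\leq\varepsilon$.
\end{enumerate}
\end{lemma}

\dproof
We use the classical Appell variables $s=-1/t$, $y=x/t$, and write $U(t,x)=\tilde U(s,y)$. The equation in $(c)$ becomes $dy/ds=\nabla\tilde U$, and $\mc{R}U=t^{-2}(\partial_s\tilde U+\frac12|\nabla\tilde U|^2)$. Therefore
\begin{equation}\label{eq: norm}
\|\mc{R}U(t,\cdot)\|_k\leq|s|^{k+2}\,\big\|(\partial_s\tilde U+\tfrac12|\nabla\tilde U|^2)(s,\cdot)\big\|_k.
\end{equation}

For $r\in[0,1]$, the maps $\id\pm r\nabla\phi$ are diffeomorphisms, equal to the identity outside $\D_R$. The formula
\[
\Sigma^\pm(r,y\pm r\nabla\phi(y))=\pm\phi(y)+\tfrac r2|\nabla\phi(y)|^2
\]
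defines smooth functions supported in $\D_R$. Differentiating it shows that $\nabla\Sigma^\pm=\pm\nabla\phi(y)$ along these lines and that $\partial_r\Sigma^\pm+\frac12|\nabla\Sigma^\pm|^2=0$.

Let $L\geq1/t_+$ and $\ell\in(0,1)$. Set
\[
s_4=-1/t_+,\quad s_3=s_4-1,\quad s_2=s_3-L,\quad s_1=s_2-\ell,\quad s_0=s_1-1,
\]
and $t_-=-1/s_0$. Let $\xi$ be the sign of $B_{-1/s_2}-B_{-1/s_1}$. For $s\in[s_1,s_2]$, put
\[
m_s=E[\xi\,|\,\mc{F}_{-1/s}],\qquad a_s=E\Big[\int_s^{s_2}m_r^2\,dr\,\Big|\,\mc{F}_{-1/s}\Big]\in[0,\ell].
\]
Then $m$ is a continuous martingale from $0$ to $\xi$. The process $a$ has drift $-m^2$, starts from a deterministic value and ends at $0$. Define
\[
\tilde U(s,\cdot)=
\begin{cases}
(s-s_0)\,a_{s_1}|\nabla\phi|^2/(2L^2), & s\in[s_0,s_1],\\
m_s\phi/L+a_s|\nabla\phi|^2/(2L^2), & s\in[s_1,s_2],\\
\Sigma^\xi((s-s_2)/L,\cdot)/L, & s\in[s_2,s_3],\\
(s_4-s)\,\Sigma^\xi(1,\cdot)/L, & s\in[s_3,s_4].
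\end{cases}
\]
The field $U$ is elementary, satisfies $(a)$, and is $O(1/L)$. Here and below, the implied constants depend only on $\phi$ and $k$.

On the first two intervals, the norm on the right of \eqref{eq: norm} is $O(\ell)$. Indeed, on the second one the drift $-m_s^2|\nabla\phi|^2/(2L^2)$ cancels the only term of $\frac12|\nabla\tilde U|^2$ without a factor $a_s$. On these intervals $|s|\leq L+3+1/t_+$. On the third interval the norm is zero. On the fourth it is $O(1/L)$, while $|s|\leq1+1/t_+$ whatever the value of $L$.

A solution of $dy/ds=\nabla\tilde U$ moves by $O(\ell)$ on the first two intervals and by $O(1/L)$ on the fourth. On the third it is transformed exactly by $\id+\xi\nabla\phi$. We obtain $(b)$ and $(c)$ by choosing first $L$ large and then $\ell$ small.
\fproof

\noindent{Proof of Theorem \ref{thm: block}.}

\step{Step 1: The random part of $V$.}
For $n\geq0$, put $R_n=2^{-n}$, $\varepsilon_n=2^{-n-3}$ and $\delta_n=c(\varepsilon_n)R_n$. Let $\Phi_n$ be given by Lemma \ref{lem: mixing} with $(\varepsilon,R,\delta)=(\varepsilon_n,R_n,\delta_{n+1})$. Start at $t_0=1$ and move backwards in time. Apply Lemma \ref{lem: kick} to the factors of $\Phi_0$, from the last to the first, then to those of $\Phi_1$, and so on. The signs come from disjoint intervals and are independent. Each $\Phi_n$ has finitely many factors, all $\frac32$-Lipschitz.

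With small enough tolerances we thus get times $t_n\downarrow0$ and a field $U$ on $(0,1]$ with the following properties on $[t_{n+1},t_n]$. It is elementary, depends only on the increments of $B$ there, and vanishes at both ends and for $|x|\geq R_nt$. It satisfies
\begin{equation}\label{eq: small}
|U|\leq2^{-n},\qquad\|\mc{R}U(t,\cdot)\|_n\leq2^{-n-1}.
\end{equation}
In the variable $y=x/t$, the flow of $\dot X=X/t+\nabla U$ across the interval differs from $\Phi_n$ by at most $\delta_n/2$.

\step{Step 2: The deterministic part of $V$.}
Let $\theta_n\in(0,1]$ be numbers to be fixed at the end of this step. Take a smooth convex $\Theta:\R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$, and set
\[
\Psi(\eta)=\sum_{j\geq1}c_j\,\Theta(|\eta|^2-4R_j^2),\qquad|\eta|\leq3.
\]
Choose $c_j>0$ so that the derivatives of order at most $j$ of the $j$-th term are bounded by $2^{-j}\min_{n<j}\theta_n$. Then $\Psi$ is smooth and convex. Only the terms with $j>n$ contribute on $\D_{2R_n}$, so the derivatives of $\Psi$ of order at most $n+1$ are bounded by $\theta_n$ there. Also, $\nabla\Psi(\eta)=\pi(|\eta|)\eta/|\eta|$ with $\pi(0)=0$ and $\pi'>0$ on $(0,3]$.

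Let $\mu$ be a nondecreasing function on $[0,\infty)$ which equals $\pi^{-1}$ on $[0,\pi(5/2)]$, is smooth on $(0,\infty)$, and is eventually constant. Define
\[
v(z)=\int_0^{|z|}\mu(r)dr,\qquad V^0(t,x)=\min_z\Big\{v(z)+\frac{|x-z|^2}{2t}\Big\},\qquad V^0(0,\cdot)=v.
\]
The function $v$ is convex, Lipschitz and $C^1$, and it is smooth off the origin. The minimiser $z$ is characterised by $x=z+t\nabla v(z)$, and
\begin{equation}\label{eq: rays}
\nabla V^0(t,z+t\nabla v(z))=\nabla v(z),\qquad|z+t\nabla v(z)|=|z|+t|\nabla v(z)|.
\end{equation}
If $|x|<5t/2$, then $\eta=\nabla V^0(t,x)$ satisfies $|\eta|\leq|x|/t<5/2$, and hence
\begin{equation}\label{eq: eta}
t\eta+\nabla\Psi(\eta)=x.
\end{equation}
Apply the implicit function theorem to $x=z+t\nabla v(z)$ for $x\neq0$, and to \eqref{eq: eta} near $x=0$. It shows that $V^0$ is smooth on $([0,1]\times\R^2)\setminus\{(0,0)\}$. As the Moreau envelope of a convex Lipschitz function, it satisfies
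\[
\partial_tV^0+\tfrac12|\nabla V^0|^2=0,\qquad0\leq\nabla^2V^0\leq I/t,\qquad|V^0-v|\leq Ct.
\]
Put $G=V^0(1,\cdot)$. It is affine in $|x|$ for large $|x|$, so it is regular. Put $\zeta(r)=\nabla\Psi(re_1)$. Then $v(\zeta(r))=re_1\cdot\zeta(r)-\Psi(re_1)$ is smooth.

Let $Q=\nabla V^0-x/t$, and consider the region
\[
\mc{C}_n=\{t_{n+1}\leq t\leq t_n,\ |x|\leq2R_nt\}.
\]
By \eqref{eq: eta}, $Q=-t^{-1}\nabla\Psi(\eta)$ there, with $|\eta|\leq2R_n$ and $\partial\eta/\partial x=(tI+\nabla^2\Psi(\eta))^{-1}$. Hence the $x$-derivatives of $Q$ of order at most $n$ are bounded on $\mc{C}_n$ by $C_n\theta_n$, where $C_n$ depends only on $n$ and $t_{n+1}$. Since $U$ is already fixed, we can choose $\theta_n$ so small that the following two statements hold on $[t_{n+1},t_n]$. First,
\begin{equation}\label{eq: cross}
\|Q\cdot\nabla U\|_n\leq2^{-n-1}.
\end{equation}
Second, let $\tilde\Phi_n$ be the flow of $\dot X=\nabla V^0+\nabla U$ across the interval, in the variable $y=x/t$. Then
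\begin{equation}\label{eq: close}
|\tilde\Phi_n(y)-\Phi_n(y)|\leq\delta_n\quad\text{for }|y|\leq R_{n+1}.
\end{equation}
Indeed, the flow of Step 1 preserves $|y|\leq R_n$. By Gronwall's lemma, adding a small enough $Q$ changes $y$ by at most $\delta_n/2$ at all times, and in particular keeps the trajectory in $\mc{C}_n$.

\step{Step 3: Definition of $f$, and proof of $(iii)$.}
Given $k$ and $\varepsilon$, choose $n_0\geq k$ with $2^{-n_0}\leq\varepsilon$, and replace $U$ by zero on $[t_{n_0},1]$. Put
\[
V=V^0+U,\qquad f=-\mc{R}U-Q\cdot\nabla U,
\]
with $f$ taken left-continuous in $t$ and $f(0,\cdot)=0$. By \eqref{eq: small} and \eqref{eq: cross}, $\|f\|_n\leq2^{-n}$ on $(t_{n+1},t_n]$. On each such interval all derivatives of $f$ are bounded. So $f$ is regular and $\|f\|_k\leq\varepsilon$. By construction,
\begin{equation}\label{eq: HJ}
\partial_tV+\tfrac12|\nabla V|^2+f=0,\qquad V(1,\cdot)=G.
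\end{equation}
By \eqref{eq: chain} and \eqref{eq: HJ}, for any control $u$ and any $r>0$ the process
\[
V(t,X_t)+\int_r^t\big(f-\tfrac12|u_s|^2+\tfrac12|u_s-\nabla V|^2\big)(s,X_s)\,ds
\]
is a martingale on $[r,1]$. Since $V(r,\cdot)\to v$ uniformly as $r\to0$, assertion $(iii)$ follows by monotone and dominated convergence.

\step{Step 4: Every solution follows $\nabla V$; proof of $(ii)$.}
Fix $r>0$. For $t\geq r$, the fields $\nabla V$ and $\nabla f$ are bounded and have a deterministic Lipschitz constant $K$ in $x$. Let $\bar X$ be an adapted solution of
\begin{equation}\label{eq: loop}
\dot X_t=\nabla V(t,X_t)
\end{equation}
on a subinterval of $[r,1]$, and put $\bar p_t=\nabla V(t,\bar X_t)$. Differentiating \eqref{eq: HJ} in $x$ and using \eqref{eq: chain}, we find that
\begin{equation}\label{eq: mart}
\bar p_t+\int^t\nabla f(s,\bar X_s)ds\quad\text{is a martingale.}
\end{equation}

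Let $(X,p)$ solve \eqref{eq: system}. We use the standard argument for decoupling fields, see Ma et al.\ \cite{MWZZ}. Suppose that $p_{t''}=\nabla V(t'',X_{t''})$, which is true for $t''=1$. Take $t'\in[r,t'']$ with $t''-t'\leq1/(4K)$, and start $\bar X$ from $X_{t'}$ at time $t'$. By \eqref{eq: system} and \eqref{eq: mart}, the essential suprema over $\Omega\times[t',t'']$ satisfy
\[
\|p-\bar p\|_\infty\leq2K\|X-\bar X\|_\infty\leq\tfrac12\|p-\bar p\|_\infty<\infty.
\]
So $p=\bar p$ on $[t',t'']$. Iterating, and then letting $r\to0$, we conclude that every solution of \eqref{eq: system} satisfies \eqref{eq: loop} on $(0,1]$.

If $x\neq0$, then $V=V^0$ is smooth near $(0,x)$. Hence \eqref{eq: loop} has a unique solution from $x$, which gives uniqueness in $(ii)$. Along this solution, $p_t=\nabla V(t,X_t)$ satisfies \eqref{eq: system} for $t>0$, by \eqref{eq: mart}. In particular $p$ is bounded. Since $p_t\to\nabla v(x)$ as $t\to0$, the system also holds at $t=0$ with $p_0=\nabla v(x)$.

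\step{Step 5: Proof of $(i)$.}
Conditioning on $\{x=0\}\in\mc{F}_0$, we may assume that $x=0$. Suppose that a solution exists, and put $Y_n=X_{t_n}/t_n$ for $n\geq n_0$. By Step 4, $Y_n=\tilde\Phi_n(Y_{n+1})$.

We claim that $|Y_n|\leq R_n$. Otherwise $X_{t_n}=z+t_n\nabla v(z)$ with $z\neq0$, and \eqref{eq: rays} shows that $|z+t\nabla v(z)|>R_nt$ for all $t\leq t_n$. This ray avoids the support of $U$ and so solves \eqref{eq: loop}. By backward uniqueness it coincides with $X$ on $(0,t_n]$. Then $X_0=z\neq0$, a contradiction.

Fix $N>n_0$ and put $\mc{K}_N=\mc{F}_0\vee\sigma(B_t-B_{t_N},\ t\geq t_N)$. On an extension of the space, let $Y'_N$ be such that its conditional law given $\mc{F}_1$ is the conditional law of $Y_N$ given $\mc{F}_0$. Set $Y'_n=\tilde\Phi_n(Y'_{n+1})$ for $n_0\leq n<N$. These maps $\tilde\Phi_n$ are $\mc{K}_N$-measurable, and the increments of $B$ after $t_N$ are independent of $\mc{F}_{t_N}$. So $(Y_n)_{n_0\leq n\leq N}$ and $(Y'_n)_{n_0\leq n\leq N}$ are independent and identically distributed given $\mc{K}_N$. In particular $|Y'_n|\leq R_n$, and
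\begin{equation}\label{eq: variance}
E|Y_{n_0}-Y'_{n_0}|^2=2E\big|Y_{n_0}-E[Y_{n_0}|\mc{K}_N]\big|^2.
\end{equation}
By \eqref{eq: generated}, $\mc{K}_N$ increases to $\mc{F}_1$. The right-hand side therefore tends to zero as $N\to\infty$.

On the other hand, $\tilde\Phi_N$ is independent of $(Y_{N+1},Y'_N)$. The second inequality of Lemma \ref{lem: mixing} and \eqref{eq: close} give
\[
P(|Y_N-Y'_N|\leq\delta_N)\leq\varepsilon_N.
\]
For $n<N$, the map $\tilde\Phi_n$ is independent of $(Y_{n+1},Y'_{n+1})$. The first inequality of the lemma and \eqref{eq: close} give
\[
P\big(|Y_n-Y'_n|\leq\delta_n,\ |Y_{n+1}-Y'_{n+1}|>\delta_{n+1}\big)\leq\varepsilon_n.
\]
As $\sum_n\varepsilon_n\leq\frac14$, the left-hand side of \eqref{eq: variance} is at least $\frac34\delta_{n_0}^2$ for every $N$. This contradiction proves $(i)$.
\fproof

\section{Application: A Unique Extremal That Is Not Optimal}

We now return to the filtration $\mathbb{G}$ and take $\mc{V}=\R^2$. We consider problems of the form
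\begin{equation}\label{eq: problem}
\begin{gathered}
dX_t=u_tdt+\gamma(t,X_{t^-})dH_t;\quad X_0=x_0\in\R^2,\\
J(u)=E\Big[\int_0^T\big(h_0(t,X_t)-\tfrac12|u_t|^2\big)dt+g(X_T)\Big].
\end{gathered}
\end{equation}
This is \eqref{eq: state} with $b=u+\lambda_t\gamma$ and $\sigma=0$. The adjoint equation reads
\begin{equation}\label{eq: adjoint2}
dp_t=-\Big[\nabla h_0(t,X_t)+\lambda_t\Big(\frac{\partial\gamma}{\partial x}\Big)^{\!\top}(p_{t^-}+w_t)\Big]dt+q_tdW_t+w_tdM_t,
\end{equation}
with $p_T=\nabla g(X_T)$. A control is an extremal if and only if $u=p$, $dt\times P$-a.e.

We let the problem of Theorem \ref{thm: block} start at default. Fix $T'\in(0,T)$, and put $\Omega_1=\{\tau\leq T'\}$ and $\Omega_0=\Omega\setminus\Omega_1$. By \eqref{eq: comp}, $P(\Omega_1)>0$. On $\Omega_1$, set
\[
\varrho=T-\tau,\qquad\mc{F}_s=\mc{G}_{\tau+\varrho s},\qquad B_s=\varrho^{-1/2}(W_{\tau+\varrho s}-W_\tau),\qquad s\in[0,1].
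\]
Under $P(\cdot\,|\,\Omega_1)$, $B$ is an $(\mc{F}_s)$-Brownian motion by the strong Markov property. Condition \eqref{eq: generated} holds because $\mathbb{G}$ is generated by $W$ and $H$. Define the regular rewards
\[
h_1(t,x)=\one_{\Omega_1}\one_{t>\tau}\,\varrho^{-2}f\big((t-\tau)/\varrho,x\big),\qquad g_1(x)=\one_{\Omega_1}\varrho^{-1}G(x).
\]
Suppose that $h_0=h_1$ and $g=g_1$ on $\Omega_1$ after $\tau$, and write
\[
\tilde X_s=X_{\tau+\varrho s},\qquad\tilde u_s=\varrho\,u_{\tau+\varrho s},\qquad\tilde p_s=\varrho\,p_{\tau+\varrho s}.
\]
The reward collected after $\tau$ is $\varrho^{-1}$ times the reward in Theorem \ref{thm: block}$(iii)$ for $\tilde u$. Since $\lambda$ vanishes after $\tau$, we also have, on $\Omega_1$,
\begin{equation}\label{eq: equiv}
u=p\text{ after }\tau\quad\Longleftrightarrow\quad(\tilde X,\tilde p)\text{ solves \eqref{eq: system} with }x=X_\tau.
\end{equation}

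\begin{theorem}\label{thm: main}
Let $T$ and $\tau$ be as in Section 2, and let $K>0$. There are a deterministic regular $\gamma$ and random regular $h_0,g$ such that problem \eqref{eq: problem} satisfies Assumption \ref{ass} and has the following properties.
\begin{enumerate}
\item[$(i)$] If $|x_0|<1$, there is exactly one extremal $\hat u$. If $|x_0|\geq1$, there is none.
\item[$(ii)$] If $|x_0|<1$, then $J(u)<J(\hat u)$ for every $u\neq\hat u$ with $|u-\hat u|\leq1/T$ a.e.
\item[$(iii)$] If $|x_0|<1$, then $J(\hat u)=0$, while $K\leq\sup_{u\in\mc{A}}J(u)<\infty$.
\end{enumerate}
\end{theorem}

The construction puts a large prize outside the unit disc. A default before $T'$ that occurs outside the disc sends the state to the origin. This costs nothing, but the Hamiltonian system cannot be continued from there. So no extremal can go for the prize.

\medskip
\dproof
\emph{Step 1: The coefficients.}
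Put $K'=(K+8/T)/P(\tau>T)$. Take a smooth $g_0:\R^2\to[0,K']$ that equals $0$ for $|x|\leq2$ and $K'$ for $|x|\geq3$. Let $\kappa=\sup|\nabla g_0|$, and choose $T'$ with $\kappa(T-T')\leq1$. Use Theorem \ref{thm: block} with any $k$ and $\varepsilon$. Take a smooth $\chi:\R^2\to[0,1]$ that is positive exactly on $\D_1$, and put $F=\zeta\circ\chi$. Then $F$ and $v\circ F$ are regular, and $F(x)\neq0$ if and only if $|x|<1$. Define
\begin{gather*}
\gamma(t,x)=\one_{t\leq T'}(F(x)-x),\qquad g=g_1+\one_{\Omega_0}g_0,\\
h_0(t,x)=h_1(t,x)-\one_{t\leq T'}\,\lambda_t\frac{v(F(x))}{T-t}.
\end{gather*}
On $\Omega_1$ we have $X_\tau=F(X_{\tau^-})$, and on $\Omega_0$ the state does not jump. Put $N_t=1-H_{t\wedge T'}$.

\step{Step 2: A martingale.}
Let $u$ be any control whose adjoint process satisfies
\begin{equation}\label{eq: ptau}
p_\tau=\frac{\nabla v(F(X_{\tau^-}))}{T-\tau}\quad\text{a.s. on }\Omega_1.
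\end{equation}
We claim that
\begin{equation}\label{eq: Np}
N_tp_t=E[\one_{\Omega_0}\nabla g_0(X_T)\,|\,\mc{G}_t].
\end{equation}
Since $p_\tau=p_{\tau^-}+w_\tau$, formulas \eqref{eq: ptau} and \eqref{eq: comp} give
\[
p_{t^-}+w_t=\frac{\nabla v(F(X_{t^-}))}{T-t},\qquad\lambda_t\,dt\,dP\text{-a.e. on }[0,T'].
\]
By the product rule, $d(N_tp_t)=N_{t^-}dp_t-\one_{t\leq T'}(p_{t^-}+w_t)dH_t$. In view of \eqref{eq: adjoint2}, the drift of $Np$ on $[0,T']$ is
\[
\lambda_t\Big(\frac{\partial F}{\partial x}\Big)^{\!\top}\Big[\frac{\nabla v(F(X_{t^-}))}{T-t}-(p_{t^-}+w_t)\Big]=0.
\]
After $T'$ the drift vanishes as well, because $\gamma=0$ and $Nh_0=0$ there. So $Np$ is a bounded local martingale, and \eqref{eq: Np} follows.

\step{Step 3: Proof of $(i)$.}
Let $u$ be an extremal. By \eqref{eq: equiv} and Theorem \ref{thm: block}$(i)$, $F(X_{\tau^-})\neq0$ a.s.\ on $\Omega_1$. Theorem \ref{thm: block}$(ii)$ then gives \eqref{eq: ptau}, so \eqref{eq: Np} holds. Moreover, by \eqref{eq: comp},
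\[
E\Big[\int_0^{T'}\one_{|X_{t^-}|\geq1}\lambda_t\,dt\Big]=P(\tau\leq T',\ |X_{\tau^-}|\geq1)=0.
\]
As $\lambda$ is positive before default, $|X_{T'}|\leq1$ on $\Omega_0$. By \eqref{eq: Np}, $|u|=|p|\leq\kappa$ on $\Omega_0$, and hence $|X_T|\leq2$ there. So $\nabla g_0(X_T)=0$ on $\Omega_0$, and \eqref{eq: Np} gives $Nu=0$. It follows that $X_{\tau^-}=x_0$ on $\Omega_1$, which forces $|x_0|<1$. After default on $\Omega_1$, the control is given by the unique solution of \eqref{eq: system} from $F(x_0)$. Thus there is only one candidate, which we call $\hat u$.

Conversely, let $|x_0|<1$. By Theorem \ref{thm: block}$(ii)$, the adjoint process $p$ of $\hat u$ equals $\hat u$ after default on $\Omega_1$ and satisfies \eqref{eq: ptau}. Since $X_T=x_0$ on $\Omega_0$, formula \eqref{eq: Np} gives $Np=0=N\hat u$. So $\hat u$ is an extremal.

\step{Step 4: Proof of $(ii)$ and $(iii)$.}
Evaluate the reward after default by Theorem \ref{thm: block}$(iii)$. By \eqref{eq: comp}, the resulting term $E[\one_{\Omega_1}\varrho^{-1}v(X_\tau)]$ cancels the contribution of $h_0-h_1$. Hence, for every $u\in\mc{A}$,
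\begin{equation}\label{eq: value}
\begin{split}
J(u)={}&E[\one_{\Omega_0}g_0(X_T)]-\tfrac12E\Big[\int_0^TN_t|u_t|^2dt\Big]\\
&-\tfrac12E\Big[\one_{\Omega_1}\varrho^{-1}\int_0^1|\tilde u_s-\nabla V(s,\tilde X_s)|^2ds\Big].
\end{split}
\end{equation}
In particular, $J(\hat u)=0$ and $J\leq K'$. If $|u-\hat u|\leq1/T$, then $|X_T|\leq2$ on $\Omega_0$, so $J(u)\leq0$. Equality requires both integrals in \eqref{eq: value} to vanish, and then $u=\hat u$ by Theorem \ref{thm: block}$(ii)$. This proves $(ii)$.

For $(iii)$, use the control $4e_1/T$ as long as $N_{t^-}=1$. Then $|X_T|\geq3$ on $\Omega_0$. Fix $z\neq0$. On $\Omega_1$, put $x'=X_\tau$ if $X_\tau\neq0$, and $x'=z$ otherwise. After default, use the control given by the solution of \eqref{eq: system} from $x'$. The actual trajectory is a translate of that solution by a vector of length at most $|z|$. Since $f$, $G$ and $v$ are Lipschitz, Theorem \ref{thm: block}$(iii)$ shows that the last term of \eqref{eq: value} is $O(|z|)$. Letting $z\to0$, we obtain
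\[
\sup J\geq K'P(\tau>T)-8/T=K.
\]
\fproof

The second example has total loss at default. It shows that problems without extremals come arbitrarily close to a problem with a concave performance functional.

\begin{theorem}\label{thm: margin}
Let $T$ and $\tau$ be as in Section 2, and let $T'=T/2$. Consider \eqref{eq: problem} with $\gamma(t,x)=-x$ and $g=g_1$.
\begin{enumerate}
\item[$(i)$] If $h_0=0$, then $J$ is concave and $u=0$ is optimal for every $x_0$.
\item[$(ii)$] For all $k\in\mathbb{N}$ and $\varepsilon>0$ there is a predictable regular $h_0$ with $\|h_0(t,\cdot)\|_k\leq\varepsilon$ for which there is no extremal, whatever $x_0$ is.
\end{enumerate}
\end{theorem}

\dproof
On $\Omega_1$ we have $X_T=\int_\tau^Tu_tdt$. For two controls this gives $|X_T-X'_T|^2\leq\varrho\int_0^T|u_t-u'_t|^2dt$. Since $\nabla^2G\leq I$, the functional $J$ is concave when $h_0=0$. As $\nabla G(0)=0$, the control $u=0$ is a critical point, and $(i)$ follows.

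For $(ii)$, take $h_0=h_1$, with $\|f\|_k\leq\varepsilon T^2/4$. By \eqref{eq: equiv}, an extremal would give a solution of \eqref{eq: system} with $x=X_\tau=0$. This is excluded by Theorem \ref{thm: block}$(i)$.
\fproof

\begin{remark}
The adjoint processes are bounded uniformly in the control, and the controls used in the proofs are uniformly bounded. So both theorems remain true when $\mc{V}$ is a sufficiently large closed disc about the origin. The problem of Theorem \ref{thm: main} then satisfies every hypothesis of Theorem \ref{thm: scalar} except the dimension. For $|x_0|<1$ its states stay in a fixed disc, outside which $\gamma$ may be cut off. The coefficients of the state equation are then bounded, as required in \cite{BAD}.
\end{remark}

\begin{remark}
Our examples use random rewards, which \cite{BAD} allows. We do not know whether deterministic coefficients would suffice. We also leave open the scalar case in which the control enters $\sigma$ or $\gamma$.
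\end{remark}

\end{document}
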